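# Robust Weighted Consensus and the Cycle Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a strongly connected digraph with $n$ vertices, every weighted average with positive weights can be computed by linear consensus dynamics, usually in many ways. We ask which way is least affected by relative errors in the interaction weights. We show that the infimum of the worst-case sensitivity of the ratio of two agents' weights is exactly twice the least number of cycles needed to link them. A single dynamics comes within an additive $O(\log n)$ of this value for all pairs at once, and the order of that term is optimal. These designs carry no guarantee of speed. For undirected graphs we construct, in polynomial time, a dynamics whose first-order sensitivities are optimal up to a factor of four and an additive $O(\log n)$. Its convergence time is polynomial in $n$ and in the reciprocal of the smallest weight.

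## I. Introduction

In a weighted consensus problem, agents must agree on a prescribed weighted average of their initial states. Chen, Belabbas and Başar [1] determined which averages are feasible on a given digraph, and described the dynamics that compute them as positive combinations of cycles. All of these dynamics give the same limit when implemented exactly. Physical gains, however, are accurate only up to a tolerance. With inexact gains the agents still agree, but on the wrong average. We ask how small this error can be made by choosing the dynamics well.

Much is known about how large the error can be. O'Cinneide [2] showed that a Markov chain on $n$ states amplifies relative errors by a factor of at most order $n$. Thiede, Van Koten and Weare [3] gave sharp entrywise bounds for a given chain. Owen and Horowitz [4] bounded the response by the number of states whose rates are perturbed. Most recently, Fancher and Horowitz [5] described optimally responsive models on a given graph through families of dominant spanning trees. Our hierarchical designs also use widely separated rates, for the opposite purpose.

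Condition numbers for additive errors have been bounded in terms of the digraph [6], and localized changes to large consensus networks are treated in [7]. Optimization over all chains on a digraph has been studied for speed [8], [9]. To our knowledge, the least possible sensitivity to relative errors has not been considered.

The model is that of [1]. Let $G=(V,E)$ be a digraph on $n$ vertices. The states, which we take to be scalars, obey
$$\dot x_u=\sum_{u\to v\in E}a_{uv}(x_v-x_u),\qquad a_{uv}\ge 0. \tag{1}$$
The designer chooses the interaction weights so that every state converges to $w^\top x(0)$. Each $a_{uv}$ is then multiplied by an unknown constant in $[e^{-\theta},e^{\theta}]$. This changes $w$, and we measure the change in $w_i/w_j$, the influence of agent $i$ relative to agent $j$.

The usual designs can do poorly. Suppose that $w_ua_{uv}=w_va_{vu}$ for all $u,v$. This holds for Metropolis weights, and for the output of the algorithm of [1] on an undirected graph. Let $\varphi$ be the graph distance from $j$. Multiplying $a_{uv}$ by $e^{\theta(\varphi_v-\varphi_u)}$ then multiplies $w_i/w_j$ by $e^{2\theta\varphi_i}$, so errors are amplified by the graph distance. We show that the unavoidable amplification is governed by a smaller metric, which equals one between any two vertices of a 2-connected undirected graph.

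Section II states the main theorems. Section III determines the optimal sensitivities. Section IV gives the efficient construction for undirected graphs and a hardness result for digraphs. Conclusions and an Appendix follow.

## II. Definitions, Problem Reformulation and the Main Theorems

### A. Background and Notation

Throughout, $G$ is a simple, strongly connected digraph with $n\ge2$, and $w$ has positive entries summing to one. We call $G$ *undirected* if the reverse of every edge is an edge. Cycles are simple and directed, and may have length two.

Write (1) as $\dot x=Ax$. As in [1], the set $\mathbb A_G(w)$ of *$w$-feasible dynamics* consists of those matrices $A$ that have a simple zero eigenvalue and satisfy $w^\top A=0$. The **flux** of $A$ is $b_{uv}:=w_ua_{uv}$. By [1, Proposition 10], $A\in\mathbb A_G(w)$ if and only if
$$b=\sum_s\alpha_s\mathbf 1_{Z_s},\qquad \alpha_s>0, \tag{2}$$
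for cycles $Z_s$ whose union is strongly connected and covers $V$. Here $\mathbf 1_Z$ is the indicator of the edges of $Z$. Equivalently, $b$ is *balanced* (inflow equals outflow at each vertex) and has connected spanning support.

For $\xi\in\mathbb R^E$, let $A^\xi$ have interaction weights $a_{uv}e^{\xi_{uv}}$. It belongs to $\mathbb A_G(w^\xi)$ for a unique positive weight vector $w^\xi$. Put $g_{ij}(\xi):=\log(w_i^\xi/w_j^\xi)$.

**Definition 1 (Sensitivity).** The **sensitivity** of the pair $i,j$ at tolerance $\theta>0$ is
$$\kappa^\theta_{ij}(A):=\frac1\theta\max_{\|\xi\|_\infty\le\theta}|g_{ij}(\xi)-g_{ij}(0)|.$$
Its limit as $\theta\to 0$ is the **first-order sensitivity** $\kappa_{ij}(A)=\kappa^0_{ij}(A):=\|\nabla g_{ij}(0)\|_1$.

An *in-tree* rooted at $i$ is a spanning tree with all edges directed toward $i$. Its weight is the product of its interaction weights. The Markov chain tree theorem [10] says that $w_i^\xi$ is proportional to the total $A^\xi$-weight of the in-trees rooted at $i$. Draw such a tree with probability proportional to its weight, and let $\mu_i(e)$ be the probability that it contains $e$. Then
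$$\nabla g_{ij}=\mu_i-\mu_j,\qquad\text{so}\qquad\|\nabla g_{ij}\|_1\le2(n-1). \tag{3}$$

**Definition 2 (Cycle Distance).** A **chain** from $i$ to $j$ is a sequence of cycles $Z_1,\dots,Z_m$ with $i\in Z_1$ and $j\in Z_m$, in which consecutive cycles share a vertex. The **cycle distance** $\delta(i,j)$ is the least such $m$, with $\delta(i,i):=0$.

This is a metric on $V$. In an undirected graph it counts the blocks (maximal 2-connected subgraphs and bridges) whose edges are used by a path from $i$ to $j$.

### B. Main Results

**Theorem 1.** *For all $i\ne j$ and every $\theta\ge0$,*
$$\inf_{A\in\mathbb A_G(w)}\kappa^\theta_{ij}(A)=2\,\delta(i,j).$$

Different pairs may call for different designs. The next theorem shows that the conflict between them costs only an additive logarithm.

**Theorem 2.** *For every $\theta_0\ge0$ there is an $A\in\mathbb A_G(w)$ such that, for all $i\neq j$ and all $\theta\in[0,\theta_0]$,*
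$$\kappa^\theta_{ij}(A)\le2\,\delta(i,j)+64\log_2n+17.$$
*Conversely, for infinitely many $n$ there is a 2-connected undirected graph of maximum degree three on which every $A\in\mathbb A_G(w)$ has $\max_{i,j}\kappa_{ij}(A)\ge\log_2(n/3)$.*

The dynamics constructed for Theorems 1 and 2 may converge very slowly. On undirected graphs this can be avoided.

**Theorem 3.** *Let $G$ be undirected, and put $w_{\min}:=\min_u w_u$. One can construct in deterministic polynomial time an $A\in\mathbb A_G(w)$, with $\sum_{v\neq u}a_{uv}\le1$ for every $u$, such that:*

1. *$\kappa_{ij}(A)\le8\,\delta(i,j)+14\log_2n+8$ for all $i\neq j$.*
2. *The disagreement $J:=\sum_uw_u(x_u-w^\top x)^2$ satisfies $J(t)\le e^{-w_{\min}t/n^5}J(0)$ along (1).*

The cycle distance also controls the consensus value itself. For an initial state $x$, put $c_u:=w_u(x_u-w^\top x)$. Let $\mathcal T(c)$ be the least cost of transporting the positive part of $c$ to its negative part, at cost $\delta$ per unit mass.

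**Corollary 4.** *For every $A\in\mathbb A_G(w)$ and every $x$, the gradient of $\xi\mapsto(w^\xi)^\top x$ at zero has $\ell_1$-norm at least $2\mathcal T(c)$. For the dynamics of Theorem 2, it has norm at most $2\mathcal T(c)+(32\log_2n+9)\|c\|_1$ for every $x$.*

## III. Cycle Decompositions, Hierarchies and Random Orders

### A. On Cycle Decompositions

For $c\in\mathbb R^V$ with zero sum, let $\kappa_c(A)$ be the $\ell_1$-norm of the gradient of $\sum_uc_u\log w_u^\xi$ at $\xi=0$. This is a seminorm in $c$, and $c=e_i-e_j$ gives $\kappa_{ij}$. The lower bound in Theorem 1 rests on the following inequality.

**Proposition 5.** *If $|\varphi_u-\varphi_v|\le\delta(u,v)$ for all $u,v$, then $\kappa_c(A)\ge2\sum_uc_u\varphi_u$ for every $A\in\mathbb A_G(w)$.*

We first recall a form of the classical perturbation formula for stationary distributions [11].

**Lemma 6.** *The system*
$$\sum_vb_{uv}(h_u-h_v)=c_u,\qquad u\in V, \tag{4}$$
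*has a solution $h$, and any solution satisfies $\kappa_c(A)=\sum_{u\to v}b_{uv}|h_u-h_v|$.*

*Proof.* The system reads $(Ah)_u=-c_u/w_u$. It is solvable because the range of $A$ is $w^\perp$. Differentiating $(w^\xi)^\top A^\xi h=0$ at $\xi=0$ gives
$$\sum_z \frac{c_z}{w_z}\frac{\partial w^\xi_z}{\partial\xi_{uv}}=b_{uv}(h_v-h_u).$$
Sum the absolute values over the edges. ∎

*Proof of Proposition 5.* Decompose $b$ as in (2). Let $m_s$ be the midpoint of the range of $\varphi$ on $Z_s$, so that $|\varphi_u-m_s|\le\frac12$ on $Z_s$. The differences of $h$ sum to zero around a cycle. Hence
$$\sum_uc_u\varphi_u=\sum_s\alpha_s\sum_{u\to v\in Z_s}(\varphi_u-m_s)(h_u-h_v)\le\frac12\sum_{u\to v}b_{uv}|h_u-h_v|.$$
The right side is $\kappa_c(A)/2$. ∎

### B. On Hierarchies of Cycles

**Definition 3 (Hierarchy).** A **hierarchy** is a list of cycles $Z_1,Z_2,\dots$, finite and possibly with repetitions, that covers $V$ and in which each cycle after the first meets an earlier one. For $\epsilon>0$, we denote by $A_\epsilon\in\mathbb A_G(w)$ the dynamics with flux $\sum_s\epsilon^s\mathbf 1_{Z_s}$.

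Let $s(v)$ be the position of the first cycle containing $v$. Let $p(v)$ and $q(v)$ be the predecessor and successor of $v$ on that cycle. The **trace** of $v$ is the sequence $v,p(v),p(p(v)),\dots$.

We have $s(p(v))\le s(v)$, and we call a step with strict inequality a **switch**. Since each later cycle meets an earlier one, every trace eventually runs around $Z_1$. In particular, any two traces meet.

**Proposition 7.** *Suppose the traces of $i$ and $j$ reach a common vertex after a total of $N$ switches. Then, for fixed $\theta_0$,*
$$\kappa^\theta_{ij}(A_\epsilon)\le2N+2+O(\epsilon)\qquad\text{as }\epsilon\to0,$$
*uniformly in $\theta\in[0,\theta_0]$.*

*Proof.* Put $y_v:=w^\xi_v/w_v$. Balance of the perturbed flux at $v$ reads
$$y_v\sum_ub_{vu}e^{\xi_{vu}}=\sum_uy_ub_{uv}e^{\xi_{uv}}.$$
The edges $p(v)\to v$ and $v\to q(v)$ have flux $\epsilon^{s(v)}(1+O(\epsilon))$. All other edges at $v$ have flux $O(\epsilon^{s(v)+1})$.

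The ratios $y_u/y_{p(v)}$ equal one at $\xi=0$. By (3), they and their gradients are bounded on the cube $\|\xi\|_\infty\le\theta_0$, independently of $\epsilon$. Divide the balance equation by $\epsilon^{s(v)}y_{p(v)}$ and take logarithms. With $\psi_v:=\log y_v+\xi_{v,q(v)}$ and $p=p(v)$, we obtain
$$\psi_v-\psi_p=\xi_{p,v}-\xi_{p,q(p)}+O(\epsilon),$$
where the gradient of the remainder is also $O(\epsilon)$ on the cube.

If the step from $v$ to $p$ is not a switch, then $q(p)=v$ and the two terms cancel. Summing along both traces therefore expresses $\log y_i-\log y_j$ as a signed sum of $2N+2$ coordinates of $\xi$, plus such a remainder. Thus $\|\nabla g_{ij}\|_1\le2N+2+O(\epsilon)$ on the cube. ∎

### C. On Random Orders

We now build one hierarchy that serves every pair. Put $R:=\lfloor2\log_2n\rfloor$.

**Proposition 8.** *There is a hierarchy in which, for all $i\neq j$, the traces of $i$ and $j$ reach a common vertex after a total of at most $\delta(i,j)+16R+7$ switches.*

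Fix a vertex $r$, and call $\ell(v):=\delta(r,v)$ the **level** of $v$. Levels on a cycle differ by at most one. If $v$ lies on the $k$-th cycle of a shortest chain from $r$ to $t$, then $\ell(v)\le k$ and $\delta(v,t)\le\ell(t)-k+1$. Hence
$$\ell(v)\in\{k-1,k\}. \tag{5}$$
In particular, nonconsecutive cycles of such a chain are disjoint. The next lemma is proved in the Appendix.

**Lemma 9.** *For every $t\ne r$ there is a shortest chain $Z_{t,1},\dots,Z_{t,\ell(t)}$ from $r$ to $t$ such that, for each $k\ge2$, exactly one edge of $Z_{t,k}$ has its tail on $Z_{t,k-1}$ and its head off $Z_{t,k-1}$.*

Fix these chains. Given an order on $V\setminus\{r\}$, list the chains one after another in that order. The result is a hierarchy, because every $Z_{t,1}$ contains $r$.

If the first cycle containing $v$ is $Z_{t,k}$, call $t$ the **owner** and $k$ the **index** of $v$. A switch that changes the owner is a **transfer**. By (5), a transfer changes the index by at most one, and any other switch lowers it by exactly one.

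We bound the transfers by counting records in a random order, a device familiar from Cohen's least-element lists [12].

**Lemma 10.** *For some order, every trace has at most $R$ transfers.*

*Proof.* Order the $n-1$ chains by independent uniform labels. Follow the trace of a fixed vertex. On reaching a vertex, reveal one at a time the labels not yet seen of the chains that contain it. These determine its owner, and hence the next step. Once the trace repeats a vertex, reveal all remaining labels.

The owner's label never increases along the trace, so it is always the smallest label revealed so far. Each transfer therefore produces a new record minimum, other than the first.

The next label to be revealed is selected using only earlier labels, so the revealed sequence is independent and uniform. Its number $X$ of records is then a sum of independent Bernoulli variables with means $1,\frac12,\dots,\frac1{n-1}$. Thus
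$$\mathbb E\,2^X=\prod_{m=1}^{n-1}\Big(1+\frac1m\Big)=n.$$
More than $R$ transfers would force $2^X\ge2^{R+2}>2n^2$, which has probability less than $1/(2n)$. A union bound over the $n$ traces finishes the proof. ∎

Fix such an order and a pair $i\neq j$, and put
$$M:=\Big\lfloor\tfrac12\big(\ell(i)+\ell(j)-\delta(i,j)\big)\Big\rfloor.$$
Every vertex $v$ of a shortest chain from $i$ to $j$ satisfies $\delta(i,v)+\delta(v,j)\le\delta(i,j)+1$. The triangle inequality gives $2\ell(v)\ge\ell(i)+\ell(j)-\delta(i,j)-1$, and so
$$\ell(v)\ge M. \tag{6}$$

The index along the trace of $i$ starts at $\ell(i)$ or $\ell(i)+1$, changes by at most one per step, and ends at $1$. For $1\le k\le M$ we may therefore define $i_k$ as the first vertex of index $k$ on this trace. All earlier vertices have larger index. Define $j_k$ in the same way.

**Lemma 11.** *Let $4\le k\le M$. If there is no transfer between $i_k$ and $i_{k-3}$, and none between $j_k$ and $j_{k-3}$, then $i_{k-1}=j_{k-1}$.*

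*Proof.* Let $t$ and $t'$ be the owners on the two stretches. We first show that $t=t'$. Suppose instead, by symmetry, that $t'$ precedes $t$.

Let $X$ be the union of the first $k-3$ cycles of the chains of $t$ and $t'$. It is strongly connected, and its levels are at most $k-3$.

Let $Y$ be the union of a shortest chain from $i$ to $j$ with the cycles $Z_{s(v)}$, for $v$ on the two traces up to and including $i_k$ and $j_k$. It is strongly connected. By (5) and (6), its levels are at least $k-1$. Hence no cycle of $G$ meets both $X$ and $Y$.

Read backward, the trace from $i_k$ to $i_{k-3}$ contains a path $P$ from $X$ to $Y$. All its vertices have owner $t$, so none lies on the earlier chain of $t'$. That chain is strongly connected and meets both $X$ and $Y$, so it contains a path $Q$ from $Y$ to $X$.

The paths $P$ and $Q$ are vertex-disjoint. Shorten them so that their interiors avoid $X\cup Y$, and join their ends by one path in $X$ and one in $Y$. This gives a cycle meeting both sets, a contradiction.

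Thus $t=t'$. Both traces then pass from index $k$ to index $k-1$ by traversing backward an edge of $Z_{t,k}$ that leaves $Z_{t,k-1}$. By Lemma 9 there is only one such edge. ∎

*Proof of Proposition 8.* Consider an initial part of the trace of $i$ that ends at index $k$. It has at most $R$ transfers, each raising the index by at most one. It therefore has at most $\ell(i)+1-k+R$ other switches, and at most
$$\ell(i)+1-k+2R \tag{7}$$
switches in all. The same holds for $j$. Note also that $\ell(i)+\ell(j)\le\delta(i,j)+2M+1$.

If $M\le6R+3$, follow both traces to a common vertex of the first cycle. By (7) with $k=1$, the total number of switches is at most
$$\ell(i)+\ell(j)+4R\le\delta(i,j)+16R+7.$$

Otherwise, consider the $2R+1$ values $k=M,M-3,\dots,M-6R$. On each trace, the corresponding stretches have no step in common. The two traces have at most $2R$ transfers together, so Lemma 11 applies to one of these values. The traces therefore meet at an index of at least $M-6R-1$. By (7), this takes at most $\delta(i,j)+16R+5$ switches. ∎

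### D. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Write $\delta=\delta(i,j)$. Apply Proposition 5 to $A^\xi$, with $c=e_i-e_j$ and $\varphi_u=\delta(u,j)$. This gives $\|\nabla g_{ij}(\xi)\|_1\ge2\delta$ for every $\xi$, which includes the lower bound for $\theta=0$.

For $\theta>0$, take $0<\lambda<2\delta$ and maximize $g_{ij}(\xi)-\lambda\|\xi\|_\infty$ over $\|\xi\|_\infty\le\theta$. At an interior point, a small step in the direction $\operatorname{sgn}\nabla g_{ij}$ increases this function. So the maximizer lies on the boundary, and it satisfies $g_{ij}(\xi)-g_{ij}(0)\ge\lambda\theta$. Letting $\lambda\to2\delta$ gives $\kappa^\theta_{ij}\ge2\delta$.

For the upper bound, start a list with a shortest chain from $i$ to $j$. Until $V$ is covered, append a cycle through an edge that leaves the covered set. In this hierarchy, the trace of $j$ reaches $i$ after at most $\delta-1$ switches. Apply Proposition 7 and let $\epsilon\to0$. ∎

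*Proof of Theorem 2.* Propositions 7 and 8 give
$$\kappa^\theta_{ij}(A_\epsilon)\le2\delta(i,j)+32R+16+O(\epsilon)$$
for all pairs. The first assertion follows for small $\epsilon$.

For the converse, let $H_0$ be a single vertex, serving as both left and right terminal. Form $H_k$ from two copies of $H_{k-1}$ by adding a new left terminal, joined to their left terminals, and a new right terminal, joined to their right terminals. For $L\ge1$, the graph $H_L$ consists of two binary trees glued at their leaves. It is 2-connected, has degrees at most three, and has $n=3\cdot2^L-2$ vertices.

Let $r$ be a terminal of $H_L$, and fix any $A\in\mathbb A_{H_L}(w)$. We choose nested copies $B_L=H_L\supset B_{L-1}\supset\dots\supset B_0=\{i\}$ as follows.

In an in-tree rooted at $r$, at most one terminal of $B_k$ points into one of its two subcopies. For $k=L$, this is because $r$ has no outgoing edge. For $k<L$, it is because some terminal must point out of $B_k$. We can therefore choose the subcopy $B_{k-1}$ so that the set $E_k$ of edges entering it has $\mu_r(E_k)\le\frac12$.

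Every in-tree rooted at $i$ enters $B_{k-1}$, so $\mu_i(E_k)\ge1$. The sets $E_1,\dots,E_L$ are disjoint, and the entries of $\mu_i-\mu_r$ sum to zero. By (3), $\kappa_{ir}(A)\ge2\cdot L/2=L\ge\log_2(n/3)$. ∎

*Proof of Corollary 4.* Since $\sum_uw^\xi_u=1$, the norm in question is $\kappa_c(A)$. Linear programming duality gives $\mathcal T(c)=\max_\varphi\sum_uc_u\varphi_u$, over the functions $\varphi$ of Proposition 5. This proves the lower bound.

For the upper bound, write $c=\sum\pi_{ij}(e_i-e_j)$ with $\pi$ an optimal transport plan, of total mass $\|c\|_1/2$. Then $\kappa_c\le\sum\pi_{ij}\kappa_{ij}$, and Theorem 2 applies. ∎

## IV. Efficient Implementation of Robust $w$-Feasible Dynamics

We now replace the vanishing parameter $\epsilon$ by a fixed ratio of four. The basic construction works on any strongly connected digraph.

Let $T$ be an in-tree rooted at $r$. Call the edges outside $T$ **side edges**; these include all edges leaving $r$. The **depth** $d(v)$ is the least number of side edges on a path from $r$ to $v$. Depth does not increase along the edges of $T$, and only $r$ has depth zero. Put $D:=\max_vd(v)$.

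**Proposition 12.** *There is an $A\in\mathbb A_G(w)$ with $\kappa_{ir}(A)\le1+7d(i)$ for all $i\neq r$. Its positive fluxes are at least $\frac34\cdot4^{-D}$, and the total flux out of any vertex is at most $(n-1)2^{D}/4$.*

For $v\ne r$, let $S_v$ be the set of vertices whose path in $T$ passes through $v$, including $v$. Let $e(v)$ be the last side edge on a fixed path from $r$ to $v$ with $d(v)$ side edges. Its tail has depth $d(v)-1$. Its head has depth $d(v)$ and lies in $S_v$.

**Algorithm: Computing the flux from $T$.** A *token at $v$* has mass $4^{-d(v)}$ and is carried by the edge $e(v)$.

*Initialization.* Place one token at each $v\ne r$.

*Iterative step.* Each unprocessed token, say at $v$, creates two new tokens:

- a *supplier*, at the tail of $e(v)$;
- an *escort*, at the first vertex of smaller depth on the path from $v$ in $T$.

Tokens that would be placed at $r$ are omitted.

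*Output.* The flux on a side edge is the total mass it carries. Let $I_v$ and $O_v$ be the total flux on side edges with head in $S_v$ and with tail in $S_v$, respectively. The flux on the edge of $T$ leaving $v$ is $I_v-O_v$.

New tokens have smaller depth than their creators, so at most $(n-1)2^D$ tokens appear.

**Lemma 13.** *For every $v\ne r$,*
$$I_v\ge4^{-d(v)},\qquad O_v\le\tfrac14I_v,\qquad\sum_{\substack{z\to u\text{ side}\\u\in S_v}}b_{zu}\big(d(u)-d(v)\big)\le\tfrac49I_v.$$

*Proof.* Every token at a vertex of $S_v$ is counted in $I_v$. The initial token at $v$ gives the first inequality. A token counted in $O_v$ has its own supplier at a vertex of $S_v$, with four times its mass. This gives the second.

For the third, take a token counted in $I_v$ whose depth exceeds $d(v)$. The path in $T$ from the head of its edge passes through its position before reaching $v$, so that position lies in $S_v$. Its successive escorts stay in $S_v$ until one of them has depth $d(v)$.

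Each token is the escort of at most one token. So the tokens that lead in this way to a given token of depth $d(v)$ have distinct depths. Their contribution to the sum is at most the mass of that token times $\sum_{k\ge1}k4^{-k}=\frac49$. ∎

*Proof of Proposition 12.* By construction, $b$ is balanced at every $v\ne r$, and hence also at $r$. By Lemma 13 it is positive on $T$, so $a_{uv}:=b_{uv}/w_u$ defines an element of $\mathbb A_G(w)$. The outflow $\phi_v:=\sum_ub_{vu}$ satisfies $\frac34I_v\le\phi_v\le I_v$ for $v\ne r$. Both $I_v$ and $\phi_r$ are at most the total mass of the tokens. The stated bounds on the flux follow.

Fix $i\neq r$. Consider the random walk that starts at $i$, steps from $v$ to $u$ with probability $b_{uv}/\phi_v$, and stops at $r$. For $u\ne r$, write its expected number of visits to $u$ as $\phi_uh_u$, and put $h_r=0$. Counting arrivals at $u$ gives
$$\phi_uh_u=\mathbf 1_{\{u=i\}}+\sum_vb_{uv}h_v.$$
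So $h$ solves (4) with $c=e_i-e_r$; the equation at $r$ follows by summing the others. Put
$$N:=\sum_{u\to v\text{ side}}b_{uv}h_v,\qquad N':=\sum_{u\to v\text{ side}}b_{uv}h_u.$$
Each $u\ne r$ has exactly one outgoing edge in $T$. By (4), its term in Lemma 6 is at most $|c_u|$ plus the terms of the side edges leaving $u$. Since $h\ge0$,
$$\kappa_{ir}(A)\le1+2(N+N'). \tag{8}$$

Cut the walk into *runs*, each ending with the backward traversal of a side edge. Then $N$ is the expected number of runs.

A run starting at $v$ moves backward along $T$ inside $S_v$. A step from $z$ to $z'$ has probability at most $\phi_{z'}/\phi_z$, so the run visits $u\in S_v$ with probability at most $\phi_u/\phi_v$. It therefore ends with the side edge $z\to u$ with probability at most $b_{zu}/\phi_v$, and in that case $d(z)=d(u)-1$. By Lemma 13, the expected change of depth over the run is at most
$$-1+\tfrac49\cdot\tfrac43=-\tfrac{11}{27}.$$
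The total change over all runs is $-d(i)$, so $N\le\frac{27}{11}d(i)$.

Now charge each visit to $u\neq r$ the side flux out of $u$, divided by $\phi_u$. The expected total charge is $N'$. A run starting at $v$ has expected charge at most $O_v/\phi_v\le\frac13$, so $N'\le N/3$. Inequality (8) now gives $\kappa_{ir}(A)\le1+\frac{72}{11}d(i)$. ∎

For undirected graphs we find suitable in-trees by combining the heavy-path idea of Sleator and Tarjan [13] with *st-numberings* [14]. Given a 2-connected graph and an edge $st$, one can order the vertices in linear time so that $s$ is first, $t$ is last, and every other vertex has an earlier and a later neighbor.

*Proof of Theorem 3.* Fix a vertex $r$. For each block $B$, let $r_B$ be its vertex nearest to $r$. Choose an st-numbering of $B$ that starts at $r_B$; for a bridge this is trivial.

Give each $v\in B\setminus\{r_B\}$ an earlier neighbor in $B$ as its parent. Over all blocks, this defines a spanning tree of $G$ rooted at $r$. Let $\sigma(v)$ be the number of descendants of $v$, including $v$.

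Define an in-tree $T_B$ of $B$, rooted at $r_B$, as follows. The last vertex points to $r_B$. Any other $v\ne r_B$ points to a child in $B$ of largest $\sigma$ if it has a child in $B$, and otherwise to a later neighbor in $B$.

On the path from $r_B$ to $v$ in the parent tree, each side edge other than the initial edge at least halves $\sigma$. So the depth in $B$ satisfies
$$d_B(v)\le1+\log_2\frac{\sigma(r_B)}{\sigma(v)}\le1+\log_2n.$$
Apply Proposition 12 in each block, and let $\hat b$ be the sum of the resulting fluxes. This uses at most $2n^2$ tokens. The positive entries of $\hat b$ are at least $3/(16n^2)$, and its outflows are at most $n^2/2$. Set
$$a_{uv}:=\frac{2w_{\min}}{n^2}\cdot\frac{\hat b_{uv}}{w_u}.$$
Then $A\in\mathbb A_G(w)$ and $\sum_{v\ne u}a_{uv}\le1$.

*Sensitivity.* Every cycle lies in one block, so by (2) the flux of $A^\xi$ is balanced on each block separately. The ratios of the entries of $w^\xi$ within a block are therefore those of the perturbed dynamics on that block alone. Hence, for $v\in B\setminus\{r_B\}$,
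$$\kappa_{v,r_B}(A)\le8+7\log_2\frac{\sigma(r_B)}{\sigma(v)}.$$
Starting from $i$ and from $j$, make moves $v\mapsto r_B$ of this kind up to the first common vertex. These moves use the blocks between $i$ and $j$, at most one of them twice, so there are at most $\delta(i,j)+1$ moves. The logarithms telescope on each side, and the triangle inequality gives assertion 1.

*Speed.* The positive fluxes of $A$ are at least $\beta:=3w_{\min}/(8n^4)$. Balance gives $\dot J=-\sum b_{uv}(x_u-x_v)^2$. Apply the Cauchy–Schwarz inequality along a path of positive flux from a largest state to a smallest one:
$$\dot J\le-\frac\beta n(\max x-\min x)^2\le-\frac{4\beta}nJ\le-\frac{w_{\min}}{n^5}J.$$
This proves assertion 2. ∎

On general digraphs, efficient design is hard even for one pair. The proof is in the Appendix.

**Proposition 14.** *Fix $0<\eta<1$ and let $w$ be uniform. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for every sufficiently large strongly connected $G$ and given $i\ne j$, a rational $A\in\mathbb A_G(w)$ with $\kappa_{ij}(A)\le n^{1-\eta}\delta(i,j)$.*

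## V. Conclusions

The cycles that generate the $w$-feasible dynamics also determine how robust those dynamics can be. On a strongly connected digraph with positive weights, the optimal sensitivity of a pair of agents is twice their cycle distance, independently of $w$ and of the tolerance. All pairs can be served at once at an additive cost of order $\log n$, and some graphs require this cost.

Two questions remain. We do not know whether every strongly connected digraph admits sensitivities $O(\delta(i,j)+\log n)$ together with polynomial convergence time, as undirected graphs do. Also, our constructions use knowledge of the whole graph, and it would be useful to have a balancing iteration, as simple as that of [1], that converges to a robust flux.

## Appendix

*Proof of Lemma 9.* Take any shortest chain $Z_1,\dots,Z_m$ from $r$ to $t$, and put $U_k:=Z_1\cup\dots\cup Z_k$. Set $z_m:=t$. For $k=m,\dots,2$, let $P_k$ be the arc of $Z_k$ through $z_k$ whose ends, and no other vertices, lie in $U_{k-1}$. The ends may coincide. Let $z_{k-1}$ be its initial vertex. By (5), each $z_k$ has level $k$ and lies on $Z_k$ but not in $U_{k-1}$, so the recursion is well defined.

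Put $Z_1':=Z_1$. Suppose that $Z'_1,\dots,Z'_{k-1}$ form a chain, that their union $U'_{k-1}$ is contained in $U_{k-1}$, and that $z_{k-1}\in Z'_{k-1}$. Form $Z'_k$ from three pieces:

1. the arc $P_k$;
2. a shortest path in $U_{k-1}$ from the end of $P_k$ to $U'_{k-1}$;
3. a path in $U'_{k-1}$ from there to $z_{k-1}$.

This is a simple cycle in $U_k$ through $z_{k-1}$ and $z_k$. Its vertices in $U'_{k-1}$ are exactly those of the third piece, so exactly one of its edges leaves $U'_{k-1}$.

The new chain has length $m$, so it is again shortest. By (5), $Z'_k$ meets $U'_{k-1}$ only in vertices of $Z'_{k-1}$. ∎

*Proof of Proposition 14.* It is NP-complete to decide whether a digraph $H$ with distinct vertices $s_1,t_1,s_2,t_2$ has vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [15]. We may assume that $t_1$ is reachable from $s_1$. Add all edges into $s_1$ and all edges out of $t_1$. This makes $H$ strongly connected, and no such pair of paths can use the new edges.

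Place $L$ copies of $H$ in a row, with edges $t_1^k\to s_1^{k+1}$ and $t_2^{k+1}\to s_2^k$ between consecutive copies. Add vertices $i,j$ and edges $t_2^1\to i\to s_1^1$ and $t_1^L\to j\to s_2^L$. The resulting digraph is strongly connected and has $n=L|V(H)|+2$ vertices.

If the two paths exist, then $\delta(i,j)=1$. Otherwise no cycle reaches both sides of a copy, and so $\delta(i,j)\ge L+1$.

Choose $L$ polynomial in $|V(H)|$ with $2(L+1)>n^{1-\eta}$. In the first case the algorithm returns an $A$ with $\kappa_{ij}(A)\le n^{1-\eta}$. In the second, Theorem 1 gives $\kappa_{ij}(A)>n^{1-\eta}$. Lemma 6 computes $\kappa_{ij}(A)$ in polynomial time, which decides the instance. ∎
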